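\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[square]{natbib}

\newtheorem{thr}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newcommand{\GGI}{\mathtt{GGI}_{\bm\lambda}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\tv}{\mathbf{t}}

\title{The Generalized Gini Index in Stable Marriage Problems:\\ A Short Proof of NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gilbert and Spanjaard proved that it is NP-hard to find a stable marriage minimizing a Generalized Gini Index (GGI) of the agents' disutilities. We give a short proof by reduction from Vertex Cover. Each edge is represented by two men and two women, and the GGI value is an affine function of the size of a cover. The disutilities are just the ranks and the weights are small integers, so the problem is strongly NP-hard. The same preference lists also give NP-hardness for the classical Gini weights. For nonnegative weights, we then recall how a known threshold technique gives an approximation scheme, as well as an exact algorithm that is polynomial when the number of distinct weights is bounded.
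\end{abstract}

\section{Introduction}

In the model of \citet{gs62}, $n$ men and $n$ women each hold a strict ranking of the other group. They must be paired so that no man and woman would both rather be together than with their spouses. Such a \emph{stable marriage} always exists. There may be many of them, and they may spread dissatisfaction very differently.

\begin{ex}[\citealp{gs62}]\label{ex:intro}
Take the following lists, written from best to worst:
\[
\begin{array}{lll}
m_1: w_1\,w_2\,w_3 \qquad & m_2: w_2\,w_3\,w_1 \qquad & m_3: w_3\,w_1\,w_2\\
w_1: m_2\,m_3\,m_1 & w_2: m_3\,m_1\,m_2 & w_3: m_1\,m_2\,m_3
\end{array}
\]
In the three stable marriages, the agents obtain partners of ranks $(1,1,1,3,3,3)$, $(2,2,2,2,2,2)$ and $(3,3,3,1,1,1)$. The sums are equal, but only the second vector is balanced.
\end{ex}

Among stable marriages, one can efficiently minimize the sum of the ranks \citep{ilg87}, the largest rank \citep{gus87}, or the gap between the largest and smallest ranks \citep{sy26}. Making the men's total as close as possible to the women's total is NP-hard \citep{kato93}. The \emph{Generalized Gini Indices} of \citet{wey81} range from the sum to the maximum: they are weighted sums in which the larger weights go to the less satisfied agents. \citet{gsp18} introduced them in the stable marriage setting and proved that their minimization is NP-hard. They also gave a 2-approximation algorithm, and an exact algorithm in $O(2^Kn^{2K+4})$ for $K$ non-zero weights.

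Their hardness proof, the only one we know of, starts from Minimum 2-Satisfiability. After preprocessing the formula, it builds one rotation per variable and describes the stable marriages through the rotation poset. It selects two agents per clause, according to six possible forms of the clause. Exponentially large weights are then offset by exponentially small increments of disutility, and the number of unsatisfied clauses is recovered from a two-sided estimate.

We keep two ideas from that proof. Fictitious couples pad the preference lists, so that groups of agents have fixed places in the sorted disutility vector. Also, the first place of each group carries a larger weight than the others. The rest is replaced. Our only gadget is the standard instance with two men, two women and two stable marriages. With one copy per edge of a graph, the stable marriages are the orientations of the graph, and no theory of rotations is needed. Moreover, each vertex is represented at two levels of rank, $v$ and $2p+1-v$, where $p$ is the number of vertices. The sum of these levels does not depend on $v$. This symmetry removes the exponential numbers, the special disutility function and the estimate, and leaves one exact identity. For another hard problem of minimizing a concave function of the in-degrees of an orientation, see \citet{cfj08}.

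Section~\ref{sec:def} fixes the notation. Section~\ref{sec:hard} contains the proof, which relies only on the NP-hardness of Vertex Cover, followed by its extension to the classical Gini weights. Sections~\ref{sec:approx} and~\ref{sec:param} are independent complements. They derive, from known techniques, guarantees at least as strong as the two algorithmic guarantees above.

\section{The GGI Stable Marriage Problem}\label{sec:def}

There are $N=2n$ agents. A \emph{marriage} $\x$ is a perfect matching between the $n$ men and the $n$ women. A man and a woman \emph{block} $\x$ if each prefers the other to his or her partner in $\x$, and $\x$ is \emph{stable} if no pair blocks it.

A \emph{disutility function} is a strictly increasing map $d$ from ranks to nonnegative rationals. An agent whose partner has rank $r$ has disutility $d(r)$, where rank 1 is the best. We write $\dd(\x)$ for the vector of the $N$ disutilities, and $d^\downarrow_1\ge\dots\ge d^\downarrow_N$ for the sorted components of a vector $\dd$.

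\begin{defi}
The Generalized Gini Index with weights $\lambda_1\ge\dots\ge\lambda_N$ is
\[
\GGI(\dd)=\sum_{i=1}^N\lambda_i d^\downarrow_i .
\]
The \emph{classical Gini weights} are $\lambda_i=(2N+1-2i)/N^2$.
\end{defi}

With the classical weights and $d(r)=r$, the three marriages of Example~\ref{ex:intro} have values $5/2$, $2$ and $5/2$. The problem posed by \citet{gsp18} is the following.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{GGI Stable Marriage (GGISM)}\\
\emph{INSTANCE:} Complete strict preference lists for $n$ men and $n$ women, nonincreasing weights $\bm\lambda$, and a disutility function $d$.\\
\emph{SOLUTION:} Any marriage $\x$ that is stable.\\
\emph{MEASURE:} $\GGI(\dd(\x))$, to be minimized.}}

\section{Complexity of the GGISM Problem}\label{sec:hard}

\begin{thr}\label{thr:main}
The GGISM problem is NP-hard. This holds even if $d(r)=r$ and all weights belong to $\{0,1,\dots,n\}$, so the problem is strongly NP-hard.
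\end{thr}

\begin{proof}
We reduce from the following NP-hard problem \citep{karp72}.

\medskip
\noindent\fbox{\parbox{0.96\linewidth}{
\textbf{Vertex Cover}\\
\emph{INSTANCE:} A graph $G=(V,E)$ without isolated vertices.\\
\emph{SOLUTION:} A set of vertices that meets every edge.\\
\emph{MEASURE:} The size of the set, whose minimum is denoted by $\tau(G)$.}}

\paragraph{Preference lists.}
Let $V=\{1,\dots,p\}$ and write $\bar v=2p+1-v$. Create $2p$ \emph{fictitious} couples, each made of a man and a woman who rank each other first. For each edge $e=\{u,v\}$ with $u<v$, create four \emph{real} agents:
\[
\begin{array}{ll@{\qquad\qquad}ll}
m_e: & [u]\;\; w_e\;\; w'_e\;\dots & w_e: & [v]\;\; m'_e\;\; m_e\;\dots\\[0.5ex]
m'_e: & [\bar u]\;\; w'_e\;\; w_e\;\dots & w'_e: & [\bar v]\;\; m_e\;\; m'_e\;\dots
\end{array}
\]
Here $[\ell]$ stands for any $\ell$ fictitious agents of the other sex, and all lists are completed arbitrarily. We call $\ell$ the \emph{level} of the agent, and give level 0 to the fictitious agents. The two entries after $[\ell]$ are the agent's \emph{favourite} and \emph{fallback}, in this order. Observe that $b$ is the fallback of $a$ exactly when $a$ is the favourite of $b$.

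\paragraph{Stable marriages.}
A stable marriage contains all the fictitious couples, so real agents have real partners. Each real agent $a$ is then married to his or her favourite or fallback. Otherwise $a$ and the fallback of $a$, whose favourite is $a$, would block. Hence each edge $e=\{u,v\}$, $u<v$, is in one of two states:
\begin{itemize}
\item the couples are $(m_e,w'_e)$ and $(m'_e,w_e)$, and we say that $e$ \emph{points to} $u$;
\item the couples are $(m_e,w_e)$ and $(m'_e,w'_e)$, and we say that $e$ \emph{points to} $v$.
\end{itemize}
Conversely, any choice of states, together with the fictitious couples, is stable. Indeed, a blocking pair would consist of two real agents who are each other's favourites, and there is no such pair. The stable marriages thus correspond to the orientations of $G$.

Call an agent \emph{disappointed} if married to his or her fallback. With $d(r)=r$, an agent of level $\ell$ has disutility $\ell+2$ if disappointed, and $\ell+1$ otherwise. An edge pointing to a vertex $z$ has exactly two disappointed agents, and their levels are $z$ and $\bar z$.

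\paragraph{Weights and GGI value.}
List the agents by nonincreasing level, with the disappointed ones first inside each level. This sorts them by nonincreasing disutility. Level $\ell$ occupies a block of positions that does not depend on the stable marriage. Give this block the weights
\[
\ell+1,\ \ell,\ \dots,\ \ell .
\]
The resulting vector $\bm\lambda$ is nonincreasing, with entries between $0$ and $2p+1\le n$.

Let $\ell_i$ be the level at position $i$, and let $C=\sum_i\lambda_i(\ell_i+1)$. The GGI value of a stable marriage $\x$ is $C$ plus the total weight of the disappointed agents. This total is the sum of their levels, plus one for each level that contains a disappointed agent. Each edge contributes $z+\bar z=2p+1$ to the sum of levels, whichever way it points. So, if $H(\x)$ is the set of vertices to which some edge points,
\begin{equation}\label{eq:main}
\GGI(\dd(\x))=C+(2p+1)|E|+2\,|H(\x)| .
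\end{equation}
The set $H(\x)$ is a vertex cover. Conversely, given a vertex cover, we can point every edge into it, and then $H(\x)$ is contained in that cover. The optimal GGI value is therefore $C+(2p+1)|E|+2\tau(G)$. Since the instance and $C$ are computable in polynomial time, the theorem follows.
\end{proof}

\begin{ex}
Let $G$ be the path with edges $\{1,2\}$ and $\{2,3\}$. There are 8 real and 12 fictitious agents. The table shows the weights and two of the four stable marriages.
\[
\begin{array}{l|c|cc|c|c|cc|c|cccc}
\text{level} & 6&5&5&4&3&2&2&1&0&0&\dots&0\\
\text{weight} & 7&6&5&5&4&3&2&2&1&0&\dots&0\\ \hline
\text{disutility if } H(\x)=\{2\} & 7&7&7&5&4&4&4&2&1&1&\dots&1\\
\text{disutility if } H(\x)=\{1,3\} & 8&6&6&6&5&3&3&3&1&1&\dots&1
\end{array}
\]
Here $C=176$ and $(2p+1)|E|=14$. The two GGI values are $192$ and $194$, in agreement with Equation~\ref{eq:main}.
\end{ex}

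The weights in Theorem~\ref{thr:main} depend on the graph. The same lists also settle the case of the classical weights.

\begin{thr}\label{thr:gini}
The GGISM problem is NP-hard when $d(r)=r$ and $\bm\lambda$ is the vector of classical Gini weights.
\end{thr}

\begin{proof}
Finding a bipartition of a 3-regular graph with the fewest uncut edges is NP-hard \citep{yan78,bk99}. Build the lists above from such a graph. Each positive level has three agents, and the blocks of levels $v$ and $\bar v$ are preceded by $3(2p-v)$ and $3(v-1)$ positions respectively. If $k_v$ edges point to $v$, the disappointed agents fill the first $k_v$ positions of both blocks. These positions add up to
\[
(6p-3)k_v+k_v(k_v+1)=(6p+1)k_v-k_v(3-k_v).
\]
There are always $2|E|$ disappointed agents, and $\sum_vk_v=|E|$. As $\lambda_i=(2N+1-2i)/N^2$, we obtain
\[
\GGI(\dd(\x))=C'+\frac{2}{N^2}\sum_{v\in V}k_v(3-k_v),
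\]
where $C'$ is independent of $\x$ and computable in polynomial time. Call $v$ \emph{mixed} if $k_v\in\{1,2\}$. The last sum is twice the number of mixed vertices. It remains to show that the least number of mixed vertices equals the least number of uncut edges. This is a form of the known equivalence between vertex and edge bipartization in degree three \citep{cnr89}, and we verify it directly.

Given a bipartition $(A,B)$, orient the cut edges from $A$ to $B$ and the others arbitrarily. A mixed vertex of $A$ is the head of an edge inside $A$, and a mixed vertex of $B$ is the tail of an edge inside $B$. So there are at most as many mixed vertices as uncut edges.

Given an orientation, let $A=\{v:k_v\le1\}$ and $B=V\setminus A$. The head of an edge inside $A$ is mixed and has no other incoming edge. The tail of an edge inside $B$ is mixed and has no other outgoing edge. So there are at most as many uncut edges as mixed vertices.
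\end{proof}

\section{An Approximation Scheme}\label{sec:approx}

In this section and the next, the weights are nonnegative, as in the algorithms of \citet{gsp18}. The method is not new. The threshold formula below appears in \citet{ot03}, and \citet{prt17} use reductions to sum problems for this kind of objective. The enumeration of rounded thresholds follows \citet{cs19}, and \citet[Theorem C.5]{clrz25} state the resulting approximation scheme for general combinatorial problems. We spell out the case of stable marriages because it is brief.

We use one external result. Given arbitrary rational costs on the man--woman pairs, a stable marriage of minimum total cost can be found in polynomial time, with $O(n^4\log n)$ arithmetic operations \citep{ilg87,gi89}.

Set $\lambda_{N+1}=0$, $\alpha_k=\lambda_k-\lambda_{k+1}\ge0$ and $S_k(\dd)=d^\downarrow_1+\dots+d^\downarrow_k$, so that $\GGI=\sum_k\alpha_kS_k$. Write $y^+=\max\{y,0\}$. For a vector of thresholds $\tv\in\mathbb{Q}^N$, let
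\[
U_\tv(\dd)=\sum_{k=1}^N\alpha_k\Big(kt_k+\sum_{i=1}^N(d_i-t_k)^+\Big).
\]

\begin{lem}\label{lem:thr}
We have $\GGI(\dd)\le U_\tv(\dd)$, with equality if $t_k=d^\downarrow_k$ whenever $\alpha_k>0$. For given $\tv$, a stable marriage minimizing $U_\tv(\dd(\x))$ can be found with $O(n^4\log n)$ arithmetic operations.
\end{lem}

\begin{proof}
For every $t$, we have $S_k(\dd)=kt+\sum_{i\le k}(d^\downarrow_i-t)\le kt+\sum_{i\le N}(d_i-t)^+$, with equality at $t=d^\downarrow_k$. Up to a constant, $U_\tv(\dd(\x))$ is a sum of one term per agent, depending only on that agent's partner. It is therefore a sum of costs of married pairs.
\end{proof}

To \emph{scan} a family of threshold vectors means to minimize $U_\tv$ for each member $\tv$, and to return the marriage of least GGI value among those found. By Lemma~\ref{lem:thr}, the returned value is at most $U_\tv(\dd(\x))$ for every $\tv$ in the family and every stable $\x$.

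\begin{thr}\label{thr:ptas}
For nonnegative weights and any fixed rational $\varepsilon\in(0,1]$, the GGISM problem has a polynomial time $(1+4\varepsilon)$-approximation algorithm.
\end{thr}

\begin{proof}
Let $b=1+\varepsilon$ and $J=\lceil\log_b(N/\varepsilon)\rceil$. Group the indices $k\le N$ according to $\lfloor\log_bk\rfloor$, which gives at most $J+1$ classes. Scan, for all $D\in\{d(1),\dots,d(n)\}$, the nonincreasing vectors $\tv$ that are constant on each class and take their values in the grid $\{Db^{-j}:0\le j\le J\}$. There are at most $n\binom{2J+1}{J}\le n4^J$ of them, a polynomial number.

Let $\mathbf{o}=(o_1,\dots,o_N)$ be the sorted disutility vector of an optimal marriage, and take $D=o_1$. Let $k'$ be the first index in the class of $k$, so that $k'\le k\le bk'$. Let $t_k$ be the least grid value that is at least $o_{k'}$. This vector $\tv$ is scanned, and $t_k\le bo_{k'}+\varepsilon D/N$. Hence
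\[
kt_k+\sum_i(o_i-t_k)^+\le b^2k'o_{k'}+\varepsilon D+\sum_i(o_i-o_{k'})^+
\le b^2S_{k'}(\mathbf{o})+\varepsilon D\le(1+4\varepsilon)S_k(\mathbf{o}).
\]
Multiplying by $\alpha_k$ and summing gives $U_\tv(\mathbf{o})\le(1+4\varepsilon)\GGI(\mathbf{o})$.
\end{proof}

The choice $\varepsilon=1/4$ gives ratio 2. No scheme can also be polynomial in $1/\varepsilon$ unless $\mathrm{P}=\mathrm{NP}$, since the GGI values in Theorem~\ref{thr:main} are integers bounded by $2n^3$.

\section{The GGISM Problem with a Bounded Number of Distinct Weights}\label{sec:param}

\begin{thr}
If the weights are nonnegative and take $L$ distinct positive values, the GGISM problem can be solved with $O(n^{L+4}\log n)$ arithmetic operations.
\end{thr}

\begin{proof}
Exactly $L$ indices $k$ satisfy $\alpha_k>0$. Scan the $n^L$ vectors with $t_k\in\{d(1),\dots,d(n)\}$ at these indices and $t_k=0$ elsewhere. For an optimal marriage, one of them gives equality in Lemma~\ref{lem:thr}.
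\end{proof}

Since $L$ is at most the number $K$ of non-zero weights, this implies the $O(2^Kn^{2K+4})$ bound of \citet{gsp18} for every $K\ge1$.

\section{Conclusion}

The NP-hardness of the GGISM problem comes down to Equation~\ref{eq:main}: each edge chooses an endpoint, and the index charges for each vertex that is chosen at least once. Hardness already holds when the disutilities are the ranks, both for small integer weights and for the classical Gini weights.

The reduction uses a number of distinct weights that grows with the graph. By Section~\ref{sec:param}, no bounded number of nonnegative values would suffice unless $\mathrm{P}=\mathrm{NP}$. Our arguments do not decide whether the problem is fixed-parameter tractable in $K$ or in $L$.

\end{document}
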